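# SHARP THRESHOLDS FOR THE FINITE REDUCTION OF RANDOMLY PERTURBED MINIMAX OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a minimax optimal control problem with a compact parameter set in $\mathbb R^d$ is governed by finitely many scenarios. The cost and the inequality constraints are perturbed by Gaussian fields of amplitude $\sigma$ that are at least as rough as the Matérn field of smoothness $s$. For Lipschitz data and $s<1$, the continuum of mixed inequality constraints is almost surely equivalent to a finite subfamily, which depends on the control system only through a Lipschitz constant. For data of Hölder order $r\ge1$ and every $s<r$, the cost and endpoint inequalities of a feasible problem almost surely have a multiplier with finitely many atoms, $O(\sigma^{-d/(r-s)})$ on average. Neither result needs convexity or a constraint qualification. Together they give a normal maximum principle with finitely many adjoint arcs, provided the data are continuously differentiable in state and control, the control set is convex, the equality constraints involve finitely many scenarios, and a Mangasarian–Fromovitz condition holds. Examples show that the two results fail for $s>1$ and $s>r$, respectively, and that the exponent is optimal.

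**Mathematics Subject Classification.** 49K35, 49K15, 90C34, 60G15.

*Keywords and phrases:* Minimax optimal control; mixed constraints; maximum principle; finite reduction; Gaussian fields.

## 1. INTRODUCTION

The subject of this paper is the problem

$$
(P)\quad\begin{cases}
\text{Minimize } \max_{\alpha\in\mathcal A}\{g_0(x(T,\alpha),\alpha)+\eta_0(\alpha)\}\\
\text{over measurable } u:[S,T]\to U \text{ and arcs } x(\cdot,\alpha) \text{ with, for } \alpha\in\mathcal A \text{ and a.e. } t,\\
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),\alpha),\qquad x(S,\alpha)=x_0,\\
0=b(t,x(t,\alpha),u(t),\alpha)\qquad\text{if }\alpha\in\mathcal A_b,\\
0\ge l_j(t,x(t,\alpha),u(t),\alpha)+\zeta(\alpha),\qquad j=1,\dots,m_l,\\
0\ge g_i(x(T,\alpha),\alpha)+\eta_i(\alpha),\qquad i=1,\dots,m.
\end{cases}
$$

The sets $\mathcal A\subset\mathbb R^d$ and $U\subset\mathbb R^{k_u}$ are nonempty and compact, $\mathcal A_b\subset\mathcal A$, and $f,b,l$ take values in $\mathbb R^n,\mathbb R^{m_b},\mathbb R^{m_l}$. A single control must serve every *scenario* $\alpha$. The continuous functions $\eta=(\eta_0,\dots,\eta_m)$ and $\zeta$ are perturbations of the data.

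When $\mathcal A$ is finite, stacking the states turns $(P)$ into a standard problem, and its maximum principle is a finite system of differential equations [4, 7]. For compact $\mathcal A$, Vinter [18] obtained conditions that involve a measure on $\mathcal A$ and a convexified family of adjoint arcs. State constraints were added in [12]. Mixed constraints were considered by Aquino, de Pinho and Silva [2], whose paper is our starting point. For recent work see [9, 17]. The method of [2, 18] is to treat finite subsets of $\mathcal A$ and pass to the limit, and finiteness is lost in that limit. We ask when it need not be lost.

With finitely many decision variables, Carathéodory's theorem bounds the number of relevant scenarios by the dimension, and generic smooth problems reduce locally to finite ones [10, 11]. A control is an infinite-dimensional variable, so these arguments give no bound. We show that for random perturbations the answer is decided by two regularity thresholds. Let the data have Hölder order $r\ge1$, and let the perturbations be Gaussian of order $s$ and amplitude $\sigma$ (Definition 2.1).

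- **Cost and endpoint constraints: the threshold is $s=r$.** If $s<r$ and the problem is feasible, the derivative of the optimal value is almost surely a measure with finitely many atoms. Their number is at most of order $\sigma^{-d/(r-s)}$, with exponential tails (Theorem 4.2). For $s>r$ there can be infinitely many.
- **Mixed inequality constraints: the threshold is $s=1$, however smooth the data are.** If $s<1$, finitely many of these constraints almost surely imply all the others, for all controls at once (Theorem 4.3). In one example this fails for every small differentiable $\zeta$.

Below both thresholds, and under the hypotheses of Section 3, every $L^1$-local minimizer satisfies a normal maximum principle with finitely many scenarios (Theorem 4.4). Some restriction is needed for mixed constraints: Example 4.5 shows that Theorem 4.4 of [2] does not hold as stated.

For convex least squares problems, active constraints have been counted by Gaussian integration by parts [13, 15]. That method requires the optimal response to lie in the Cameron–Martin space of the noise, which here means $s+d/2$ square integrable derivatives. This fails in general near our thresholds, where translating the noise by the response produces a singular measure. Instead we construct a volume-expanding injection that moves only the coefficients of the noise located near the active scenarios.

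Some ingredients have precedents. The injectivity argument is related to the non-crossing of minimizing geodesics behind measure contraction inequalities [14]. Randomly perturbing an arbitrary feasible set is familiar from discrete smoothed analysis [3]. For Brownian motion on the line, the finiteness of the set in Theorem 4.3 goes back to Abramson and Evans [1].

Section 2 fixes notation and quotes two known results. Section 3 contains the hypotheses and two lemmas. Section 4 treats finite $\mathcal A$, states the main theorems and gives the examples. The theorems are proved in Section 5.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $\#$ for cardinality and $\gamma$ for the standard normal density. The proximal, limiting and Clarke normal cones are $N^P$, $N$ and $N^C$, and $\partial^C$ is the Clarke subdifferential.

For $r>0$, let $\ell$ be the largest integer strictly less than $r$. The norm $\|y\|_r$ of a function on a Euclidean space is the maximum of the supremum norms of its derivatives of order at most $\ell$ and the $(r-\ell)$-Hölder constants of those of order $\ell$. Thus $\|y\|_1<\infty$ means that $y$ is bounded and Lipschitz. For a function on $\mathcal A$, the inequality $\|y\|_r\le R$ means that $y$ has an extension to $\mathbb R^d$ satisfying it.

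**Definition 2.1.** A Gaussian random element $\eta$ of $C(\mathcal A)$, with arbitrary mean, has *order* $s>0$ and *amplitude* $\sigma>0$ if, for all finitely supported signed measures $\varrho$ on $\mathcal A$,

$$
\operatorname{Var}\int\eta\,d\varrho\ \ge\ \sigma^2\int_{\mathbb R^d}|\hat\varrho(\omega)|^2(1+|\omega|^2)^{-s-d/2}\,d\omega .
$$

The centred field for which equality holds is the Matérn field. Its paths satisfy $\|\eta\|_{s'}<\infty$ on $\mathcal A$ for every $s'<s$.

**Definition 2.2.** A *control* is a measurable map $u:[S,T]\to U$, and $x_u(t,\alpha)$ denotes its trajectories. A control satisfying all the constraints of $(P)$ is a *local minimizer* if it is optimal among such controls in some $L^1$ neighbourhood. The *profile* of $u$ is the function

$$
y_u(i,\alpha)=g_i(x_u(T,\alpha),\alpha)\quad\text{on}\quad \mathcal X=\{0,\dots,m\}\times\mathcal A .
$$

Let $\mathcal X_0=\{0\}\times\mathcal A$, and regard $\eta$ as a function on $\mathcal X$. For $W\in C(\mathcal X)$ put

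$$
M(W)=\max_{\mathcal X_0}W,\qquad G(W)=M(W)\mathbf 1_{\mathcal X_0}-W .
$$

We call $W$ *feasible* if $G(W)\ge0$, that is, if $W\le0$ outside $\mathcal X_0$. The zeros of $G(W)$ are then its *active indices*. For a compact set $\mathcal K\subset C(\mathcal X)$ define

$$
\Phi(\eta)=\min\{M(y+\eta): y\in\mathcal K,\ y+\eta\text{ feasible}\}\in(-\infty,+\infty].\tag{2.1}
$$

This function is nondecreasing and lower semicontinuous. Let $\mathcal N(\eta)$ be the least number of active indices of $y+\eta$ among the minimizers $y$ in (2.1), with $\mathcal N(\eta)=0$ if there is none. The sublevel sets of $\mathcal N$ are projections of Borel sets, so $\mathcal N$ is universally measurable.

**Proposition 2.3** ([6]). *A real function on $\mathbb R^K$ that is nondecreasing in each variable is differentiable almost everywhere.*

The next result is Theorem 2.1 of [7] in the case of infinite radius and a free right endpoint.

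**Proposition 2.4.** *Let $(\bar x,\bar u)$ minimize $g(x(T))$ subject to $\dot x=F(t,x,u)$, $x(S)=x_0$ and $(x,u)\in\Sigma(t)$. Assume that $g$ is continuously differentiable, that $\Sigma$ has closed graph, and that $F$ is measurable in $t$ and locally Lipschitz in $(x,u)$. Assume also that, for some $\epsilon,C>0$, on the sets $\{(x,u)\in\Sigma(t):|x-\bar x(t)|\le\epsilon\}$ the function $F(t,\cdot,\cdot)$ is $C$-Lipschitz and*

$$
(a,a')\in N^P_{\Sigma(t)}(x,u)\ \Longrightarrow\ |a|\le C|a'|.\tag{2.2}
$$

*Then there is an absolutely continuous $p$ with $-p(T)=\nabla g(\bar x(T))$ such that, for a.e. $t$,*

$$
(-\dot p(t),0)\in\partial^C_{x,u}(p(t)\cdot F)(t,\bar x(t),\bar u(t))-N^C_{\Sigma(t)}(\bar x(t),\bar u(t)),
$$

*and $\bar u(t)$ maximizes $p(t)\cdot F(t,\bar x(t),u)$ over $\{u:(\bar x(t),u)\in\Sigma(t)\}$.*

## 3. BASIC HYPOTHESES AND AUXILIARY RESULTS

### 3.1. Hypotheses

The data are defined for all $(x,\alpha)\in\mathbb R^n\times\mathbb R^d$.

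**H1)** The functions $f,b,l$ are Borel measurable. For some $r\ge1$, the norms $\|g_i\|_r$, $\|f(t,\cdot,u,\cdot)\|_r$ and $\|l(t,\cdot,u,\cdot)\|_1$ are bounded uniformly in $(t,u)\in[S,T]\times U$.

**H2)** $U$ is convex and $\mathcal A_b$ is finite. The functions $f,b,l,g_i$ and their first derivatives in $(x,u)$ exist and are jointly continuous.

When the trajectories are bounded, the global bounds in H1) can be arranged by a cut-off. We do this tacitly in the examples.

### 3.2. Constraint qualification

The following condition refers to a control $\bar u$ with trajectories $\bar x$. It is used only in Proposition 4.1 and Theorem 4.4.

**(MFC)** Let $t\in[S,T]$, and let $u\in U$ satisfy all the mixed constraints at $(t,\bar x(t,\cdot))$. Take $q_\alpha\in\mathbb R^{m_b}$ for $\alpha\in\mathcal A_b$, and finitely many $\mu_\alpha\in\mathbb R^{m_l}$ with $\mu_\alpha\le0$ whose components vanish at inactive constraints. If

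$$
\sum_\alpha\nabla_u\big(q_\alpha\cdot b+\mu_\alpha\cdot l\big)(t,\bar x(t,\alpha),u,\alpha)\in N_U(u),
$$

then all the $q_\alpha$ and $\mu_\alpha$ are zero.

The finiteness of $\mathcal A_b$ is already implicit in the qualifications of [2]. They require the gradients $\nabla_u b$ of distinct scenarios to be linearly independent, which allows at most $k_u/m_b$ scenarios. An equality imposed on all of $\mathcal A$ up to a tolerance $-\zeta$ is a pair of inequalities, and Theorem 4.3 applies to it.

### 3.3. Auxiliary results

**Lemma 3.1.** *Assume H1).*

*i) There are constants $R$ and $L$ such that, for every control $u$, we have $\|y_u(i,\cdot)\|_r\le R$, and the functions $y_u(i,\cdot)$ and $\alpha\mapsto l_j(t,x_u(t,\alpha),u',\alpha)$ are $L$-Lipschitz for all $t$ and all $u'\in U$.*

*ii) If H2) also holds, the quotients $(y_u-y_{\bar u})/\|u-\bar u\|_{L^1}$ lie in a compact subset of $C(\mathcal X)$.*

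*Proof.* Differentiate the state equation up to $\ell$ times in $\alpha$. Apply Gronwall's inequality to these derivatives and to the increments of the last one. This bounds $\|x_u(t,\cdot)\|_r$ uniformly, and i) follows by the chain rule.

For ii), let $\delta=\|u-\bar u\|_{L^1}$. The quotient $e=(x_u-x_{\bar u})/\delta$ solves

$$
\dot e=A(t,\alpha)e+B(t,\alpha)(u-\bar u)/\delta,\qquad e(S)=0,
$$

where $A$ and $B$ are averages of $\nabla_xf$ and $\nabla_uf$ over segments. They are bounded and have a modulus of continuity in $\alpha$ that is independent of $t$ and $u$. By Gronwall's inequality the functions $e(T,\cdot)$ are bounded and equicontinuous. The mean value formula for $g_i$ and the Arzelà–Ascoli theorem finish the proof. $\square$

The next lemma is an atomic decomposition in the spirit of [8], with nonnegative atoms. Its constants depend only on $d,r,s$ and $\operatorname{diam}\mathcal A$.

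**Lemma 3.2.** *Let $0<s<r$. There are smooth functions $\varphi_k\ge0$, indexed by the disjoint union of finite sets $I_0,I_1,\dots$, with the following properties.*

*i) $\#I_j\le C2^{jd}$. For $k\in I_j$, $\varphi_k\le C$ and $\operatorname{diam}\operatorname{supp}\varphi_k\le C2^{-j}$. At each point of $\mathcal A$, at least one and at most $C$ of the $\varphi_k$, $k\in I_j$, are positive. On $\mathcal A$, the constant $1$ is a finite combination of the $\varphi_k$.*

*ii) If $\|y\|_r\le R$, then $y=\sum_k y_k\varphi_k$ uniformly on $\mathcal A$, with $|y_k|\le CR2^{-jr}$ for $k\in I_j$.*

*iii) There is $c_1>0$ such that every field of order $s$ and amplitude $\sigma$ has the law of*

$$
w+c_1\sigma\sum_j2^{-js}\sum_{k\in I_j}\xi_k\varphi_k .
$$

*Here the $\xi_k$ are independent standard normal variables, and $w$ is a random element of $C(\mathcal A)$ independent of them.*

*Proof.* Choose a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to $1$. For $j\ge0$ and $a\in\mathbb Z^d$ put $\chi_{j,a}(\alpha)=\chi(2^j\alpha-a)$. At level $-1$ use the single function $1$. The atoms of level $j$ are those among the functions

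$$
\chi_{j,a}\,\chi_{j-1,a'}\prod_{i=1}^d(2^j\alpha_i-a_i+1)^{\nu_i},\qquad \nu_1+\dots+\nu_d\le\ell,
$$

that do not vanish identically on $\mathcal A$. They are nonnegative, and those with $\nu=0$ form a partition of unity on $\mathcal A$. This gives i).

Let $Q_{j,a}$ be the Taylor polynomial of $y$ of degree $\ell$ at $2^{-j}a$, with $Q=0$ at level $-1$. Since $\sum_a\chi_{j,a}Q_{j,a}\to y$ uniformly, telescoping gives

$$
y=\sum_{j\ge0}\sum_{a,a'}\chi_{j,a}\chi_{j-1,a'}\,(Q_{j,a}-Q_{j-1,a'}).
$$

When the two supports meet, $|Q_{j,a}-Q_{j-1,a'}|\le CR2^{-jr}$ on the cube $2^{-j}(a+[-1,1]^d)$. All norms on polynomials of degree at most $\ell$ are equivalent, so the coefficients in the variables $2^j\alpha_i-a_i+1$ obey the same bound. This proves ii).

For iii), let $h_j=2^{-js}\sum_{k\in I_j}t_k\varphi_k$, let $\tau_j^2=\sum_{k\in I_j}t_k^2$, and put $s_0=s+d/2$. Bounded overlap gives $\|h_j\|_{H^q}\le C_q2^{j(q-s_0)}\tau_j$ for integers $q\ge0$, and by interpolation for all real $q\ge0$. For $i\le j$ it follows that

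$$
|\langle h_i,h_j\rangle_{H^{s_0}}|\le\|h_i\|_{H^{2s_0}}\|h_j\|_{L^2}\le C2^{-(j-i)s_0}\tau_i\tau_j .
$$

Hence $\|\sum_jh_j\|^2_{H^{s_0}}\le C\sum_kt_k^2$. By duality,

$$
\sum_j2^{-2js}\sum_{k\in I_j}\Big(\int\varphi_k\,d\varrho\Big)^2\le C\int|\hat\varrho|^2(1+|\omega|^2)^{-s_0}d\omega .
$$

For small $c_1$, the covariance of the given field minus that of the series in iii) is therefore positive semidefinite. Let $w$ be an independent Gaussian process with this covariance and with the mean of the given field. The series converges uniformly almost surely, because $\mathbb E\max_{I_j}|\xi_k|\le C\sqrt{1+j}$. Both the series and its sum with $w$ have continuous versions, so $w$ has one too. $\square$

## 4. FINITE REDUCTION AND NECESSARY OPTIMALITY CONDITIONS

### 4.1. Finitely many scenarios

Let $H=p\cdot f+q\cdot b+\mu\cdot l$, and let $\bar H_\alpha(t)$ indicate evaluation at $(t,\bar x(t,\alpha),p_\alpha(t),q_\alpha(t),\mu_\alpha(t),\bar u(t),\alpha)$.

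**Proposition 4.1.** *Assume H1) and H2). Let $\mathcal F\supset\mathcal A_b$ be a finite subset of $\mathcal A$, let $\lambda_{i\alpha}\ge0$, and let $\omega$ be continuously differentiable with $\omega'(0)=0$. Suppose that $\bar u$ minimizes*

$$
\sum_{i=0}^m\sum_{\alpha\in\mathcal F}\lambda_{i\alpha}\,y_u(i,\alpha)+\omega(\|u-\bar u\|_{L^1})\tag{4.1}
$$

*subject to the mixed constraints of the scenarios in $\mathcal F$, and that these constraints satisfy (MFC). Then for $\alpha\in\mathcal F$ there are absolutely continuous $p_\alpha$ and bounded measurable $q_\alpha,\mu_\alpha$, with $q_\alpha=0$ for $\alpha\notin\mathcal A_b$, such that for a.e. $t$:*

- **(A)** $-\dot p_\alpha(t)=\nabla_x\bar H_\alpha(t)$, *and* $-p_\alpha(T)=\sum_i\lambda_{i\alpha}\nabla_xg_i(\bar x(T,\alpha),\alpha)$;
- **(B)** $\sum_\alpha\nabla_u\bar H_\alpha(t)\in N_U(\bar u(t))$;
- **(C)** $\mu_\alpha(t)\le0$, *and its components vanish at inactive constraints;*
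- **(D)** $\bar u(t)$ *maximizes* $\sum_\alpha p_\alpha(t)\cdot f(t,\bar x(t,\alpha),u,\alpha)$ *over the $u\in U$ that satisfy the mixed constraints.*

*Proof.* Stack the states $x(\cdot,\alpha)$, $\alpha\in\mathcal F$, and add a scalar state that starts at $0$ and has derivative $|u-\bar u(t)|$. Let $\Sigma(t)$ be defined by $u\in U$ and the mixed constraints. Write $\Psi=\sum_\alpha(q_\alpha\cdot b+\mu_\alpha\cdot l)$, where $(q,\mu)$ satisfies the sign and complementarity conditions at the point considered. By (MFC) and compactness there are $\epsilon,C>0$ such that

$$
|(q,\mu)|\le C\operatorname{dist}(\nabla_u\Psi,N_U(u))\tag{4.2}
$$

whenever $(x,u)\in\Sigma(t)$ and $|x-\bar x(t)|\le\epsilon$. At such points Theorem 6.14 of [16] shows that $N_{\Sigma(t)}(x,u)$ is contained in the cone of all vectors $-\nabla_{x,u}\Psi+(0,a)$ with $a\in N_U(u)$. This cone is convex, and it is closed by (4.2). It therefore contains $N^C_{\Sigma(t)}(x,u)$. Inequality (4.2) also gives (2.2).

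Now apply Proposition 2.4. The costate of the added state is constant and equals $-\omega'(0)=0$, so that state drops out. A measurable selection of $(q,\mu)$ yields (A)–(D), and (4.2) bounds $(q,\mu)$ by a multiple of $|p|$. $\square$

### 4.2. Infinitely many scenarios

The first theorem makes no assumption on the geometry of $\mathcal K$.

**Theorem 4.2.** *Let $0<s<r$. Let $\mathcal K\subset C(\mathcal X)$ be nonempty and compact, with $\|y(i,\cdot)\|_r\le R$ for all $y\in\mathcal K$ and all $i$. Let $\eta_0,\dots,\eta_m$ be independent fields of order $s$ and amplitude $\sigma$.*

*i) Almost surely on $\{\Phi(\eta)<\infty\}$, the function $\Phi$ is continuous at $\eta$, and there is a measure $\Lambda\ge0$ on $\mathcal X$ such that*

$$
\Phi(\eta+th)=\Phi(\eta)+t\int h\,d\Lambda+o(t)\qquad(t\downarrow0),\tag{4.3}
$$

*uniformly for $h$ in compact subsets of $C(\mathcal X)$. Moreover $\Lambda(\mathcal X_0)=1$, and $\Lambda$ is supported on the active indices of every minimizer in (2.1). In particular $\#\operatorname{supp}\Lambda\le\mathcal N(\eta)$.*

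*ii) There are $c,C>0$, depending only on $d,r,s,m$ and $\operatorname{diam}\mathcal A$, such that*

$$
\mathbb E\,e^{c\,\mathcal N(\eta)}\le\exp\Big(C+C(R/\sigma)^{d/(r-s)}\Big).\tag{4.4}
$$

To apply this to $(P)$ under H1), let $\mathcal U$ be any nonempty set of controls, for example those that satisfy the mixed constraints. Let $\mathcal K$ be the closure of $\{y_u:u\in\mathcal U\}$, which is admissible by Lemma 3.1. Let $\Phi_{\mathcal U}(\eta)$ be the infimum of the cost over the $u\in\mathcal U$ that satisfy the endpoint constraints. Every $y\in\mathcal K$ lies within any $t>0$ of some $y_u$, so

$$
\Phi(\eta)\le\Phi_{\mathcal U}(\eta)\le\Phi(\eta+t)\qquad\text{for all }t>0.\tag{4.5}
$$

Almost surely, then, $\Phi_{\mathcal U}$ has the same value and derivative at $\eta$ as $\Phi$.

For the mixed constraints, define

$$
\mathcal E_L(\zeta)=\{\alpha\in\mathcal A:\ \zeta(\alpha')\le\zeta(\alpha)+L|\alpha-\alpha'|\ \text{ for all }\alpha'\in\mathcal A\}.
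$$

**Theorem 4.3.** *Let $\zeta$ have order $s<1$ and amplitude $\sigma$. Almost surely $\mathcal E_L(\zeta)$ is finite for every $L>0$. With constants depending only on $d,s$ and $\operatorname{diam}\mathcal A$,*

$$
\mathbb E\,e^{c\,\#\mathcal E_L(\zeta)}\le\exp\Big(C+C(L/\sigma)^{d/(1-s)}\Big).
$$

*For every problem satisfying H1), with $L$ as in Lemma 3.1, a control satisfies the mixed inequality constraints for all $\alpha\in\mathcal A$ if and only if it satisfies them for $\alpha\in\mathcal E_L(\zeta)$.*

*If the $\eta_i$ also have order less than $1$ and $\mathcal A_b$ is finite, then almost surely $(P)$ has the same admissible controls and the same cost functional as its restriction to the finite set $\mathcal A_b\cup\mathcal E_L(\zeta)\cup\bigcup_i\mathcal E_L(\eta_i)$.*

The last statement needs only Lipschitz data. It makes the finite-scenario theory available for nonsmooth problems and for weak minimizers. For smoother perturbations of the cost and the endpoint constraints we have the following maximum principle.

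**Theorem 4.4.** *Assume H1) and H2). Fix $\zeta$ with $\mathcal E_L(\zeta)$ finite, as holds almost surely for a field of order less than $1$. Let $\eta_0,\dots,\eta_m$ be independent fields of order $s<r$ and amplitude $\sigma$. Almost surely, every local minimizer $\bar u$ of $(P)$ that satisfies (MFC) has the following property.*

*There are a finite set $\mathcal F\subset\mathcal A$ and numbers $\lambda_{i\alpha}\ge0$, $\alpha\in\mathcal F$, which vanish at inactive indices and satisfy $\sum_\alpha\lambda_{0\alpha}=1$, such that (A)–(D) hold for some $p_\alpha,q_\alpha,\mu_\alpha$ as in Proposition 4.1.*

*For global minimizers, one can take*

$$
\#\mathcal F\le\#\mathcal A_b+\#\mathcal E_L(\zeta)+\mathcal N(\eta),
$$

*where $\mathcal N$ satisfies (4.4).*

The proofs are in Section 5. We first show that the thresholds and the exponent cannot be improved.

**Example 4.5** (the threshold for mixed constraints). Let $\mathcal A=[-1,2]$, $[S,T]=[0,1]$ and $U=[-2,2]$. Take

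$$
\dot x=u,\qquad g_0=-x,\qquad u-(t-\alpha)^2+\zeta(\alpha)\le0,
$$

with no other constraints. Let $\zeta$ be any differentiable function with $\|\zeta\|<1/2$. This includes small realizations of Matérn fields with $s>1$.

The optimal control is $\bar u(t)=\min_\alpha\{(t-\alpha)^2-\zeta(\alpha)\}\in(-\frac12,\frac12)$, and (MFC) holds. The minimum is attained in the interior of $\mathcal A$, where $t=\alpha-\zeta'(\alpha)/2$. So each scenario is active at one instant at most, and no countable subfamily of the constraints implies the rest. For finite $\mathcal F$, condition (C) forces $\mu_\alpha=0$ a.e., and (A) gives $p_\alpha=\lambda_{0\alpha}$. Then (B) reads $1=0$.

For $\zeta=0$, dropping the inactive bound on $u$, the example satisfies the hypotheses of Theorem 4.4 of [2] with no equality constraints. That theorem prescribes the costate $1$ and the multiplier $-1$ in every scenario. Its complementarity condition then requires a probability measure $\Lambda$ with $\int(t-\alpha)^2d\Lambda(\alpha)=0$ for a.e. $t$. No such measure exists.

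**Example 4.6** (the threshold for the cost). Let $1\le r<s'<s$ and $\mathcal A=\{0\}\cup\{2^{-j}:j\ge0\}$. Let $\pi$ be a probability measure on $\mathcal A$ that charges every point. Take a smooth $\phi$, supported in $(\frac12,2)$, with $\phi(1)=1$. List as $e_1,e_2,\dots$ the monomials $\alpha^\nu$ with $1\le\nu<s'$ and the functions $2^{-js'}\phi(2^j\alpha)$.

Since $\sum_k\|e_k\|_r^{1/2}<\infty$, we can choose disjoint intervals in $[0,1]$ whose lengths are proportional to $\|e_k\|_r^{1/2}$. On the $k$th interval take a continuous bump $\theta_k\ge0$ with integral $1$ and height at most twice the inverse length. The linear problem

$$
\dot x=u\sum_k\theta_k(t)\Big(e_k(\alpha)-\int e_k\,d\pi\Big),\qquad x(0)=0,\qquad|u|\le1,\qquad g_0=x
$$

satisfies H1) and H2).

If $\|\eta_0\|_{s'}$ is small, Taylor's formula gives $\eta_0=\text{const}+\sum_ka_ke_k$ on $\mathcal A$, with $|a_k|<1$. For the Matérn field of smoothness $s$, this happens with probability tending to $1$ as $\sigma\to0$. Every control has cost at least $\int\eta_0\,d\pi$, with equality only if all scenarios are active. The control equal to $-a_k$ on the $k$th interval attains this value. For that control, (B) requires $\sum_\alpha\lambda_{0\alpha}e_k(\alpha)=\int e_k\,d\pi$ for all $k$. Hence $\lambda_{0\alpha}=\pi(\{\alpha\})>0$ for every $\alpha=2^{-j}$, and no finite $\mathcal F$ suffices.

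**Example 4.7** (the exponent). Let $\mathcal A=[0,1]^d$ with Lebesgue measure $\pi$, and let $m=0$ and $r\ge1$. The set $\mathcal K$ of functions on $\mathbb R^d$ with $\|y\|_r\le1$ and $\int y\,d\pi=0$ is convex, and it is compact for locally uniform convergence. By the Hahn–Mazurkiewicz theorem it is the image of a continuous map $\Gamma$ on $U=[0,1]$. The system $\dot x=\Gamma(u)(\alpha)$, $x(0)=0$, $g_0=x$ on $[0,1]$ satisfies H1), and its set of profiles is $\mathcal K$.

Put $D(\Lambda)=\max_{y\in\mathcal K}\int y\,d\Lambda$. By the minimax theorem, some probability measure $\Lambda$ maximizes $\int\eta\,d\Lambda-D(\Lambda)$, and it is supported on the active set of every minimizer. Comparing $\Lambda$ with $\pi$, and using the definition of $D$, we get

$$
D(\Lambda)\le\int\eta\,d(\Lambda-\pi),\qquad\Big|\int y\,d(\Lambda-\pi)\Big|\le2\|y\|_rD(\Lambda).
$$

Let $s'<s<r$ and $0<h\le1$. Mollifying with a kernel that has vanishing moments gives $\tilde\eta$ with $\|\tilde\eta\|_r\le Ch^{s'-r}\|\eta\|_{s'}$ and $\|\eta-\tilde\eta\|\le Ch^{s'}\|\eta\|_{s'}$. Therefore

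$$
D(\Lambda)\le C'\|\eta\|_{s'}\big(h^{s'-r}D(\Lambda)+h^{s'}\big).
$$

For small $\|\eta\|_{s'}$, choose $h$ with $C'\|\eta\|_{s'}h^{s'-r}=1/2$. Then $D(\Lambda)\le h^r$.

Suppose that $\Lambda$ is supported on $K$ points. Divide $\mathcal A$ into at least $2K$ cubes of side comparable to $K^{-1/d}$, and place a bump of height $cK^{-r/d}$ in each cube whose interior contains no atom. This shows that $D(\Lambda)\ge c'K^{-r/d}$. Consequently $\mathcal N(\eta)\ge K\ge c''\|\eta\|_{s'}^{-d/(r-s')}$.

Let $s'\uparrow s$ and use (4.4). For the Matérn field we obtain

$$
\frac{\log\mathcal N(\eta)}{\log(1/\sigma)}\longrightarrow\frac d{r-s}\qquad\text{in probability as }\sigma\to0 .
$$

When $r=1$ the active scenarios lie in $\mathcal E_1(\eta)$, so the exponent in Theorem 4.3 is optimal too.

## 5. PROOFS OF THE THEOREMS

### 5.1. A finite-dimensional inequality

In this subsection $\mathcal X$ is any finite set and $\mathcal X_0$ is a nonempty subset. The notation $M$, $G$ and "feasible" is as in Section 2. We are given functions $\phi_1,\dots,\phi_K\ge0$ and $w$ on $\mathcal X$, and positive numbers $\beta_k$ and $\kappa_k$ with

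$$
\sum_{k:\ \phi_k(z)>0}\kappa_k\le\tfrac14\qquad\text{for every }z\in\mathcal X.\tag{5.1}
$$

We are also given a finite list of functions

$$
y^i=w-\sum_kc^i_k\phi_k,\qquad0<c_k^i\le\beta_k .
$$

For $\xi\in\mathbb R^K$ put $V(\xi)=\sum_k\xi_k\phi_k$. Let $\Omega$ be the set of $\xi$ for which some $y^i+V(\xi)$ is feasible. For $\xi\in\Omega$, let $i(\xi)$ be the first index that minimizes $M(y^i+V(\xi))$ among the feasible ones. Define

$$
G_\xi=G\big(y^{i(\xi)}+V(\xi)\big),\qquad
J(\xi)=\{k:\ \kappa_kG_\xi(z)<c_k^{i(\xi)}\phi_k(z)\text{ for some }z\}.
$$

Thus $J(\xi)$ lists the atoms that meet a nearly active index.

**Lemma 5.1.** *If $\xi$ is a standard normal vector, then*

$$
\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\tfrac13\sum_{k\in J(\xi)}\kappa_k\Big)\Big]\le e^{1/6}\prod_kZ_k,\qquad
Z_k=1+\beta_k\,\gamma\Big(\Big(\frac{\kappa_k}{3\beta_k}-\beta_k\Big)_+\Big).
$$

The bound does not depend on $\#\mathcal X$ or on the length of the list.

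*Proof.* **Step 1: a map that moves only the coordinates in $J(\xi)$.** For $G\ge0$ define

$$
\delta_k(G)=\min\{G(z)/\phi_k(z):\phi_k(z)>0\},\qquad
P_i(G)=\sum_k\min\{c^i_k,\kappa_k\delta_k(G)\}\,\phi_k,
$$

where $\min\emptyset=+\infty$. The map $P_i$ is nondecreasing in $G$. By (5.1) and the definition,

$$
0\le P_i(G)\le G/4,\qquad P_i(\rho G)\le\rho P_i(G)\quad(\rho\ge1).\tag{5.2}
$$

Define $\Theta:\Omega\to\mathbb R^K$ by

$$
\Theta(\xi)_k=\xi_k+\big(c_k^{i(\xi)}-\kappa_k\delta_k(G_\xi)\big)_+ .
$$

The increment lies in $[0,\beta_k]$ and vanishes for $k\notin J(\xi)$.

**Step 2: $\Theta$ is injective.** Write $i=i(\xi)$, $G=G_\xi$, $P=P_i(G)$ and $M=M(y^i+V(\xi))$. Then

$$
V(\Theta\xi)=V(\xi)+w-y^i-P,\qquad V(\xi)=M\mathbf 1_{\mathcal X_0}-G-y^i .
$$

The function $V'=\frac12(V(\Theta\xi)-w)$ depends only on $\Theta\xi$, and it satisfies

$$
y^i+V'=\tfrac M2\mathbf 1_{\mathcal X_0}-\tfrac12(G+P),\qquad
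V'=V(\xi)-\tfrac M2\mathbf 1_{\mathcal X_0}+\tfrac12(G-P).
$$

By the first identity, $y^i+V'$ is feasible with cost $M/2$, because $G+P$ vanishes wherever $G$ does. By the second identity and $P\le G$, if $y^{i'}+V'$ is feasible then so is $y^{i'}+V(\xi)$, and

$$
M(y^{i'}+V')\ge M(y^{i'}+V(\xi))-M/2\ge M/2 .
$$

The last inequality is strict when $i'<i$. So $i$ is the first optimal index for $V'$. Hence $\Theta\xi$ determines $i$ and $G+P_i(G)$.

Suppose that $G_1+P_i(G_1)=G_2+P_i(G_2)$ with $G_1,G_2\ge0$. By (5.2) there is a least $\rho\ge1$ with $G_1\le\rho G_2$ and $G_2\le\rho G_1$. Then $P_i(G_2)\le\rho P_i(G_1)$, so

$$
G_1-G_2=P_i(G_2)-P_i(G_1)\le(1-1/\rho)P_i(G_2)\le\tfrac14(\rho-1)G_2 .
$$

The same holds with the indices exchanged. Therefore $\rho\le1+(\rho-1)/4$, which forces $\rho=1$. So $\Theta\xi$ determines $G$, hence the increments, hence $\xi$.

**Step 3: $\Theta$ expands volume.** Write $\delta_k=\delta_k(G_\xi)$. Partition $\Omega$ into finitely many Borel pieces by fixing:

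- the index $i=i(\xi)$ and a maximizer $z^*\in\mathcal X_0$ of $W=y^i+V(\xi)$;
- the sets $J_0=\{k:\delta_k=0\}$ and $J_1=J(\xi)\setminus J_0$;
- for each $k\in J_1$, a point $z_k$ at which the minimum $\delta_k$ is attained.

On each piece $G_\xi(z)=\mathbf 1_{\mathcal X_0}(z)W(z^*)-W(z)$, and $\Theta$ is affine.

If $k\in J_0$, then $G_\xi(z)=0$ for some $z$ with $\phi_k(z)>0$. If also $\phi_k(z^*)=0$, this is a nontrivial affine equation in $\xi$. After discarding finitely many hyperplanes we thus have $\phi_k(z^*)>0$ for all $k\in J_0$. By (5.1), $\sum_{J_0}\kappa_k\le1/4$.

For $k\notin J_1$ the increment $\Theta(\xi)_k-\xi_k$ is constant on the piece. For $k'\in J_1$ we have $\phi_{k'}(z^*)=0$, since $\delta_{k'}>0$. Hence $\det D\Theta=\det(I+A)$, where

$$
A_{kk'}=\kappa_k\phi_{k'}(z_k)/\phi_k(z_k),\qquad k,k'\in J_1 .
$$

Fix a point of the piece and conjugate $A$ by $\operatorname{diag}(\kappa_k\delta_k)$. Since $G_\xi(z_k)=\delta_k\phi_k(z_k)$, the resulting matrix is

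$$
B_{kk'}=\frac{\kappa_{k'}\delta_{k'}\phi_{k'}(z_k)}{G_\xi(z_k)} .
$$

It satisfies $B_{kk}=\kappa_k$ and $0\le B_{kk'}\le\kappa_{k'}\mathbf 1\{\phi_{k'}(z_k)>0\}$. Its row sums are at most $1/4$ by (5.1), so $(B^p)_{kk}\le4^{1-p}\kappa_k$. Therefore

$$
\log\det(I+B)=\sum_{p\ge1}\frac{(-1)^{p-1}}p\operatorname{tr}B^p\ge\Big(1-\sum_{p\ge2}4^{1-p}\Big)\sum_{J_1}\kappa_k=\tfrac23\sum_{J_1}\kappa_k .
$$

It follows that, almost everywhere on $\Omega$,

$$
\det D\Theta(\xi)\ge\exp\Big(\tfrac23\sum_{J(\xi)}\kappa_k-\tfrac16\Big).\tag{5.3}
$$

**Step 4: change of variables.** Let $L_k=\kappa_k/(3\beta_k)$. Put $\psi_k(t)=\gamma(t)$ for $t\le L_k$, and $\psi_k(t)=\max_{0\le\tau\le\beta_k}\gamma(t-\tau)$ for $t>L_k$. Then $\psi_k\ge\gamma$. Since $\gamma(t-\tau)\le\gamma(t)e^{t\tau}$, we also have

$$
\psi_k(t)\ge e^{-\kappa_k/3}\gamma(t-\tau)\qquad\text{for all }t\text{ and }0\le\tau\le\beta_k .
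$$

If $L_k\ge\beta_k$, then $\int\psi_k=1+\int_{L_k-\beta_k}^{L_k}\gamma$. Otherwise $\int\psi_k\le1+\beta_k\gamma(0)$. In both cases $\int\psi_k\le Z_k$.

By Step 1,

$$
\prod_k\psi_k(\Theta(\xi)_k)\ge\exp\Big(-\tfrac13\sum_{J(\xi)}\kappa_k\Big)\prod_k\gamma(\xi_k).
$$

By Step 2 the images of the pieces are disjoint, so

$$
\int_\Omega\prod_k\psi_k(\Theta(\xi)_k)\,\det D\Theta(\xi)\,d\xi\le\prod_kZ_k .
$$

Combining these two inequalities with (5.3) proves the lemma. $\square$

### 5.2. Proof of Theorem 4.2

Apply Lemma 3.2 on each of the $m+1$ copies of $\mathcal A$ in $\mathcal X$. Let $I_j$ now index all the atoms of level $j$, and put $\phi_k=c_1\sigma2^{-js}\varphi_k$. We may assume that $\eta=w+\sum_k\xi_k\phi_k$. Each $y\in\mathcal K$ has an expansion

$$
y=\sum_ka_k\phi_k,\qquad|a_k|\le\beta_k/3,\qquad\beta_k=\bar\beta_j:=C_1(R/\sigma)2^{-j(r-s)}\quad(k\in I_j).
$$

**Proof of i).** This argument is in the spirit of [5]. The atoms are nonnegative, so $\arctan\Phi(\eta)$ is nondecreasing in each $\xi_k$. Apply Proposition 2.3 and Fubini's theorem to each finite set of coordinates. Almost surely on $\{\Phi(\eta)<\infty\}$, the derivative

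$$
\Lambda(h)=\lim_{t\to0}\frac{\Phi(\eta+th)-\Phi(\eta)}t
$$

exists for all $h$ in the linear span of the atoms, and it is linear and positive there. This span contains the constants and is dense in $C(\mathcal X)$. Hence $\Lambda$ extends to a nonnegative measure.

Given $\epsilon>0$, cover a compact set of directions by finitely many $\epsilon$-balls whose centres $h'$ lie in the span. If $\|h-h'\|\le\epsilon$ and $t>0$, then

$$
\Phi(\eta+t(h'-\epsilon))\le\Phi(\eta+th)\le\Phi(\eta+t(h'+\epsilon)).
$$

This gives (4.3). Continuity follows from $\Phi(\eta-\|h\|)\le\Phi(\eta+h)\le\Phi(\eta+\|h\|)$. The identity $\Phi(\eta+t\mathbf 1_{\mathcal X_0})=\Phi(\eta)+t$ gives $\Lambda(\mathcal X_0)=1$.

Finally, let $y$ be a minimizer, and let $h\ge0$ have compact support in $\{G(y+\eta)>0\}$. For small $t>0$, the function $y+\eta+th$ is feasible and has the same cost as $y+\eta$. So $\Phi(\eta+th)=\Phi(\eta)$, and $\Lambda(h)=0$.

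**Proof of ii).** Let $F=\{\Phi(\eta)<\infty\}$. We may assume that $\mathbb P(F)>0$.

*Weights.* Let $j_0$ be the least $j\ge0$ with $\bar\beta_j\le1$. Then $2^{j_0d}\le C+C(R/\sigma)^{d/(r-s)}$. For an arbitrary level $j^*$ put

$$
\kappa_k=\kappa\big[(1+|j-j_0|)^{-2}+\mathbf 1\{j=j^*\}\big]\qquad(k\in I_j).
$$

By bounded overlap, (5.1) holds for a small constant $\kappa>0$ that is independent of $j_0$ and $j^*$.

For $j<j_0$ we have $\log Z_k\le\log(1+\bar\beta_j)\le C(j_0-j)$. For $j=j_0+i$ with $i\ge0$ we have $\bar\beta_j\le2^{-i(r-s)}$, and so

$$
\log Z_k\le\gamma\Big(\Big(\frac{\kappa2^{i(r-s)}}{3(1+i)^2}-1\Big)_+\Big).
$$

Because $r>s$, this decays faster than every geometric sequence in $i$. Since $\#I_j\le C2^{jd}$, we obtain, uniformly in $j^*$,

$$
\sum_k\log Z_k\le C2^{j_0d}.\tag{5.4}
$$

*Discretization.* For $\nu=1,2,\dots$ choose a finite $1/\nu$-dense subset of each copy of $\mathcal A$, and call their union $\mathcal X^\nu$. Choose a finite $1/\nu$-net of $\mathcal K$. Truncate the expansions of its members after level $\nu$ and subtract the constant

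$$
\epsilon_\nu=1/\nu+\Big\|\sum_{j>\nu}\sum_{k\in I_j}\beta_k\phi_k\Big\|,
$$

which tends to $0$. Call the resulting list $\mathcal K_\nu$. Every member of $\mathcal K$ dominates a member of $\mathcal K_\nu$, and every member of $\mathcal K_\nu$ lies within $2\epsilon_\nu$ of $\mathcal K$.

On $F$, let $Y_\nu$ be the first member of $\mathcal K_\nu$ that is optimal for the problem restricted to $\mathcal X^\nu$. It exists, and its cost is at most $\Phi(\eta)$. It does not depend on the weights. Let $G_\nu$ be the function $G(Y_\nu+\eta)$ computed on $\mathcal X^\nu$, and put

$$
J_\nu=\{k\text{ of level at most }\nu:\ \kappa_kG_\nu(z)<\beta_k\phi_k(z)/3\ \text{ for some }z\in\mathcal X^\nu\}.
$$

Up to a common summand, the members of $\mathcal K_\nu$ have the form $-\sum c_k\phi_k$ with $c_k=\frac23\beta_k-a_k\in[\beta_k/3,\beta_k]$. Condition on $w$ and on the $\xi_k$ of level above $\nu$, and absorb them into that summand. Lemma 5.1 and (5.4) then give

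$$
\mathbb E\Big[\mathbf 1_F\exp\Big(\tfrac\kappa3\,\#(J_\nu\cap I_{j^*})\Big)\Big]\le\exp(C2^{j_0d}).\tag{5.5}
$$

*Passage to the limit.* The set $\mathcal K\cup\bigcup_\nu\mathcal K_\nu$ is compact. So the laws of $(\eta,Y_\nu)$ under $\mathbb P(\cdot\mid F)$ are tight. By the theorems of Prokhorov and Skorokhod, along a subsequence there are copies $(\eta'_\nu,Y'_\nu)$ that converge uniformly, almost surely, to some $(\eta',Y')$. The law of $\eta'$ is that of $\eta$ given $F$.

Clearly $Y'\in\mathcal K$ and $Y'+\eta'$ is feasible. By i), $\Phi$ is almost surely continuous at $\eta'$, so

$$
M(Y'+\eta')\le\lim_\nu\Phi(\eta'_\nu)=\Phi(\eta').
$$

Thus $Y'$ is a minimizer for $\eta'$.

Let $n_j$ be the number of $k\in I_j$ such that $\phi_k$ is positive at some active index $z$ of $Y'+\eta'$. For such $k$ and $z$, take $z_\nu\in\mathcal X^\nu$ tending to $z$. For the copies, $G_\nu(z_\nu)\to0$ while $\phi_k(z_\nu)\to\phi_k(z)>0$. So $k\in J_\nu$ for all large $\nu$. Fatou's lemma and (5.5) give

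$$
\mathbb P(F)\,\mathbb E\,e^{\kappa n_{j^*}/3}\le\exp(C2^{j_0d})\qquad\text{for every }j^*.
$$

At each level the atoms cover $\mathcal X$, and their supports shrink as $j\to\infty$. Hence $\liminf_jn_j$ is at least the number of active indices of $Y'+\eta'$, which is at least $\mathcal N(\eta')$. A second application of Fatou's lemma gives

$$
\mathbb E\big[\mathbf 1_Fe^{\kappa\mathcal N(\eta)/3}\big]\le\exp(C2^{j_0d}).
$$

Since $\mathcal N=0$ outside $F$, this proves (4.4). $\square$

### 5.3. Proof of Theorem 4.3

Let $\pi$ be a probability measure with support $\mathcal A$. Let $\mathcal K$ be the set of $L$-Lipschitz functions on $\mathcal A$ with $\int y\,d\pi=0$. It satisfies the hypotheses of Theorem 4.2 with $m=0$, $r=1$ and $R=L(1+\operatorname{diam}\mathcal A)$.

The least $L$-Lipschitz majorant of $\zeta$ is

$$
\zeta^L(\alpha)=\max_{\alpha'\in\mathcal A}\{\zeta(\alpha')-L|\alpha-\alpha'|\}.
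$$

If $y\in\mathcal K$ and $M=\max(y+\zeta)$, then $M-y\ge\zeta^L$. So $M\ge\int\zeta^Ld\pi$, with equality exactly when $M-y=\zeta^L$. The minimizer in (2.1) is therefore unique, and its active set is $\{\zeta=\zeta^L\}=\mathcal E_L(\zeta)$. Thus $\#\mathcal E_L(\zeta)=\mathcal N(\zeta)$, and (4.4) gives the estimate. The sets $\mathcal E_L(\zeta)$ increase with $L$, so almost surely all of them are finite.

If $y$ is $L$-Lipschitz and $\alpha$ maximizes $y+\zeta$, then $\zeta(\alpha')-\zeta(\alpha)\le y(\alpha)-y(\alpha')\le L|\alpha-\alpha'|$ for all $\alpha'$. Hence $\alpha\in\mathcal E_L(\zeta)$. Apply this, for each $t$ and $j$, to $y(\alpha)=l_j(t,x_u(t,\alpha),u(t),\alpha)$. This proves the statement on the mixed constraints. Applying it to $y_u(i,\cdot)$ and $\eta_i$ proves the last statement. $\square$

### 5.4. Proof of Theorem 4.4

Let $\mathcal U_0$ be the set of controls that satisfy the mixed constraints. Take a countable base of open sets $O$ of $L^1$ that includes the whole space. Almost surely, Theorem 4.2 i) holds and $\mathcal N(\eta)$ is finite simultaneously for the closures of the profile sets of all the nonempty sets $\mathcal U=\mathcal U_0\cap O$.

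Let $\bar u$ be a local minimizer. Choose $O\ni\bar u$ on which it is optimal, taking the whole space if it is a global minimizer. By (4.5) and the continuity of $\Phi$ at $\eta$, the profile $y_{\bar u}$ is a minimizer in (2.1). So $\Lambda$ has at most $\mathcal N(\eta)$ atoms, all at active indices of $y_{\bar u}+\eta$. Put $\lambda_{i\alpha}=\Lambda(\{(i,\alpha)\})$.

Let $u\in\mathcal U_0\cap O$. This control need not satisfy the endpoint constraints. However, $y_u+(\eta+y_{\bar u}-y_u)=y_{\bar u}+\eta$, and therefore

$$
\Phi(\eta+y_{\bar u}-y_u)\le\Phi(\eta).
$$

By Lemma 3.1 ii) and (4.3), this gives $\int(y_{\bar u}-y_u)\,d\Lambda\le o(\|u-\bar u\|_{L^1})$. Consequently

$$
e(\delta)=\sup\Big\{\frac{\big(\int(y_{\bar u}-y_u)\,d\Lambda\big)_+}{\|u-\bar u\|_{L^1}}:\ u\in\mathcal U_0,\ 0<\|u-\bar u\|_{L^1}\le\delta\Big\},
$$

with $\sup\emptyset=0$, is bounded, nondecreasing, and tends to $0$ as $\delta\downarrow0$. Put

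$$
\tilde e(\delta)=\frac1\delta\int_\delta^{2\delta}e,\qquad\omega(z)=\int_0^{2|z|}\tilde e .
$$

Then $\omega$ is continuously differentiable, $\omega(0)=\omega'(0)=0$, and $\omega(\delta)\ge\delta e(\delta)$.

Let $\mathcal F$ consist of $\mathcal A_b$, $\mathcal E_L(\zeta)$ and the scenarios charged by $\Lambda$. We have shown that $\bar u$ minimizes (4.1) over $\mathcal U_0$. By the last paragraph of Section 5.3, $\mathcal U_0$ is defined by the mixed constraints of the scenarios in $\mathcal F$ alone. For the same reason, at each $(t,\bar x(t,\cdot))$ these constraints allow exactly the same values $u\in U$ as the full family, so they satisfy (MFC). Proposition 4.1 now yields (A)–(D). $\square$

## 6. CONCLUSION

For Gaussian perturbations, the regularity of the perturbation decides whether a minimax control problem is governed by finitely many scenarios. The threshold is the regularity of the data for the cost and the endpoint inequalities, and it is Lipschitz regularity for the mixed inequalities. Below these thresholds, and under H1), H2) and (MFC), the maximum principle is a finite system of differential equations. Above them it need not be.

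Several questions remain open. We have not settled the borderline cases $s=r$ and $s=1$. The dynamics in Example 4.7 are only continuous in the control, and a smaller exponent may hold for control-affine systems. Finally, exact equality constraints on infinitely many scenarios are allowed in Theorem 4.2, but we have not obtained multipliers for them.
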